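# Near-Optimal Fair Probing for Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which arms a planner should probe before assigning $M$ agents to them, when the goal is the expected Nash social welfare, the product of the agents' rewards. Xu, Liu, Mattei, and Zheng give the approximation ratio $\frac{e-1}{2e-1}\cdot\frac1\zeta$ for this problem. Their factor $\zeta\ge1$ depends on the instance, and their analysis needs additional structural assumptions. We remove both. We give a deterministic $(1-\varepsilon)$-approximation with running time $2^{\mathrm{poly}(M/\varepsilon)}\mathrm{poly}(n)$, where $n$ is the input length. For any number of agents, we give a deterministic polynomial-time algorithm with ratio $7^{-M}$, which is the constant $1/7$ on the scale of the geometric mean. We also prove that ratio $c_0^M$ is NP-hard for some constant $c_0<1$. The best polynomial-time ratio is therefore $2^{-\Theta(M)}$, unless P = NP.

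## 1 Introduction

In a multi-agent multi-armed bandit (MA-MAB), a planner distributes $M$ agents over $A$ arms with random rewards. A ridesharing platform that sends drivers to city zones is a typical example. The assignment with the largest total reward may leave some drivers with nothing, so fair MA-MAB algorithms maximize the Nash social welfare (NSW) instead (Hossain, Micha, and Shah 2021; Jones, Nguyen, and Nguyen 2023).

Xu et al. (2025a) added probing to this model. The planner pays an overhead to see the current rewards of some arms, and then chooses the assignment. Their main guarantee, Theorem 1 of that paper, concerns known distributions. It states that a greedy algorithm obtains a $\frac{e-1}{2e-1}\cdot\frac1\zeta$ fraction of the optimal reward.

This leaves the approximability of the problem open. The ratio is below $0.39$, no bound on $\zeta$ is given, and the assumptions hold only on instances where probing at most doubles the welfare (Section 4.1). General instances are harder for two reasons. The expected product can be dominated by rare outcomes, and agents compete for the arms that turn out well.

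We make three contributions.

(1) We give a polynomial-time algorithm with ratio $7^{-M}$ on every instance (Theorem 1). Where the assumptions of Xu et al. hold, its ratio is at least $0.49$ for every $M$.

(2) We give an approximation scheme. For every fixed $M$, it raises the polynomial-time ratio from $\frac{e-1}{2e-1}\cdot\frac1\zeta$ to $1-\varepsilon$, on every instance (Theorem 2).

(3) We show that an exponential dependence on $M$ is necessary, both in the ratio of (1) and in the running time of (2), under standard complexity assumptions (Theorem 3).

## 2 Related Work

The closest work is Xu et al. (2025a), and we know of no later improvement of its offline guarantee. Xu et al. (2025b) obtain the ratio $\frac{e-1}{2e-1}$ when the objective is a sum of rewards. They split the reward into a probed and an unprobed part, which is not possible for a product in general.

Choosing which random variables to observe is a classical problem (Goel, Guha, and Munagala 2006). Approximation schemes are known for a single agent who takes the best probed value (Chen et al. 2016; Segev and Singla 2020). We borrow from this literature the separation of large and small variables and the use of additive signatures. Our search rounds signatures along a tree of logarithmic depth, an idea used by Lampis (2014). The new part of our scheme is the treatment of competing agents, with a multiplicative error in the product.

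Convex programs for NSW with deterministic values are well developed (Cole et al. 2017; Anari et al. 2017; Feng, Hu, and Li 2026), and the entropy calculation in our Lemma 2 is in their spirit. Our relaxation bounds an expected optimum instead. It combines the ex-ante constraints of prophet inequalities with a square-root objective. To round it, we use the single-item contention resolution scheme of Lee and Singla (2018), and pipage rounding (Ageev and Sviridenko 2004) guided by a pessimistic estimator, as in Harvey and Olver (2014).

For unknown distributions, general reductions turn offline algorithms for monotone stochastic problems into learning algorithms (Agarwal et al. 2024; Hu and Ghuge 2026; Zhuo and Nagarajan 2026). They take the offline algorithm as given. We address only the offline problem.

## 3 Problem Formulation

We use the offline model of Xu et al. (2025a).

### 3.1 Agents, Arms, and Rewards

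Agent $j\in[M]$ has reward $R_{j,a}\in[0,1]$ on arm $a\in[A]$, with mean $\mu_{j,a}$. All rewards are independent. Each distribution is given as a finite list of rational values and probabilities, and $n$ is the total input length. We assume that every agent has an arm of positive mean, since otherwise all solutions have value zero.

Probing $S\subseteq[A]$ reveals the rewards of the arms in $S$. The planner then faces the matrix
$$X^S_{j,a}=\begin{cases}R_{j,a},&a\in S,\\ \mu_{j,a},&a\notin S.\end{cases}$$

### 3.2 Fairness Objective: Nash Social Welfare

An assignment is a nonnegative matrix $\pi$ whose row and column sums are at most one. For a nonnegative matrix $X$, let
$$W(X)=\max_{\pi}\prod_{j}\sum_a\pi_{j,a}X_{j,a}.$$
Taking logarithms gives a concave program, so $W(X)$ can be computed to any relative accuracy in polynomial time. The assignment is chosen after probing, so the welfare of $S$ is $V(S)=\mathbb E\,W(X^S)$.

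### 3.3 Probing Overhead and Decision Problem

The overhead $\alpha:\{0,\dots,I\}\to[0,1]$ is nondecreasing, with $\alpha(0)=0$ and $\alpha(I)=1$. The task is to maximize
$$\mathcal R(S)=(1-\alpha(|S|))\,V(S)$$
over sets with $|S|\le I$. We write $S^*$ for a maximizer.

## 4 The Offline Setting

We first examine the earlier guarantee, and then present the two algorithms and the hardness result. All lemmas and theorems are proved in the Appendix.

### 4.1 Scope of the Greedy Guarantee

Xu et al. work with the welfare $g(S)$ of the probed arms alone and the welfare $h(S)$ of the unprobed arms alone. Their proof uses $h(\emptyset)=\mathcal R(\emptyset)$. It also uses $V(S)\le g(S)+h(S)$, which they derive from an additional assumption on the benchmark.

In $g$, the assignment is fixed before the expectation is taken. By independence, $g$ depends only on the means, and both $g(S)$ and $h(S)$ are at most $h(\emptyset)$. Every instance covered by their analysis therefore satisfies
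$$\mathcal R(S^*)\le 2\,\mathcal R(\emptyset).\tag{1}$$

On other instances their algorithm has no constant ratio, even for $M=1$. It returns a prefix of a greedy chain built from $g$. Once the surrogate and the tie-breaking are fixed, this chain depends only on the means. Take $2d$ arms of mean $1/d$, with $I=d\ge2$ and $\alpha(i)=0$ for $i<d$. Make the $d$ arms of the chain deterministic and the others Bernoulli. Every prefix earns at most $1/d$, whereas probing $d-1$ Bernoulli arms earns at least $1/2$.

### 4.2 Square-Root Upper Bound Construction

Each arm $a$ has two *options*: $a^+$ (probed) and $a^-$ (unprobed). A set $S$ activates the options $O(S)=\{a^+:a\in S\}\cup\{a^-:a\notin S\}$. Put $X_{j,a^+}=R_{j,a}$, $X_{j,a^-}=\mu_{j,a}$, and $p_{j,o,v}=\Pr[X_{j,o}=v]$. For any $y\in[0,1]^A$, write $y_{a^+}=y_a$ and $y_{a^-}=1-y_a$.

For each size $k$, the program $(\mathrm P_k)$ has variables $y\in[0,1]^A$ and $\pi,c\ge0$:
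$$
\begin{aligned}
\text{maximize }\ &\sum_j\ln z_j,\quad\text{where } z_j=\sum_o\sqrt{\pi_{j,o}\,r_{j,o}},\quad r_{j,o}=\sum_v v\,c_{j,o,v},\\
\text{subject to }\ &\sum_a y_a=k,\qquad \sum_j\pi_{j,o}\le y_o,\qquad \sum_o\pi_{j,o}\le1,\\
&c_{j,o,v}\le y_o\,p_{j,o,v},\qquad \sum_{o,v}c_{j,o,v}\le1 .
\end{aligned}
$$
The variables $\pi$ describe competition for capacity. The variables $c$ describe how often an agent can find each value. The constraints are linear and the objective is concave.

**Lemma 1 (Upper Bound).** *If $|S|=k$, then $(\mathrm P_k)$ has a feasible point with $\prod_j z_j^2\ge V(S)$.*

### 4.3 Rounding Properties

A *selection rule* for agent $j$ picks at most one arm, using only row $j$ of $X^S$ and private randomness. Its *yield* on arm $a$ is $\rho_{j,a}=\mathbb E[X^S_{j,a}\mathbf 1\{j\text{ picks }a\}]$.

**Lemma 2 (Equal Sharing).** *Let $\hat\pi\ge0$ be an $M\times A$ matrix with column sums at most $\gamma>0$ and total sum at most $\beta M$. For any selection rules,*
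$$V(S)\ge(\beta+\gamma)^{-M}\prod_j\Big(\sum_a\sqrt{\hat\pi_{j,a}\,\rho_{j,a}}\Big)^2 .$$

Fix a feasible point of $(\mathrm P_k)$ with all $z_j>0$. Call $x\in[0,1]^A$ *admissible* if $x_a=y_a$ whenever $y_a\in\{0,1\}$. Summing over options with $y_o>0$, define the affine functions
$$Y_j(x)=\sum_o\frac{x_o}{y_o}\sqrt{\pi_{j,o}r_{j,o}},\qquad C_j(x)=\sum_{o,v}\frac{x_o}{y_o}c_{j,o,v},\qquad B_j(x)=\sum_o\frac{x_o}{y_o}\pi_{j,o}.$$

Rounding may make $Y_j$ zero for some agents. We protect them with a fallback assignment that ignores the probes:
$$\pi'_{j,a}=\sum_{o\in\{a^+,a^-\}}(1-y_o)\pi_{j,o},\qquad s_j=\sum_a\pi'_{j,a}\mu_{j,a}.$$
The key fact is that the fallback utility $s_j$ also bounds the variance of $Y_j$ under independent rounding. An agent who is at risk from rounding thus has a good fallback.

Let $d_{j,a}=\partial Y_j/\partial x_a$, and define
$$G_j(x)=(Y_j(x)-z_j)^2+2\sum_a x_a(1-x_a)d_{j,a}^2,$$
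$$\Psi(x)=\sum_j\left[\ln\frac{(1-1/e)z_j^2}{3}-\frac{e-2}{e-1}\big(C_j(x)-1\big)-\frac{B_j(x)-1}{3}+\frac{2z_j(Y_j(x)-z_j)}{z_j^2+2s_j/3}-\frac{3G_j(x)}{16s_j}\right].$$
The last term is omitted when $s_j=0$.

**Lemma 3 (Certificate).** *If the indicator vector $\mathbf 1_S$ is admissible, then $\ln V(S)\ge\Psi(\mathbf 1_S)$.*

**Lemma 4 (Initial Value and Convexity).** *We have $\Psi(y)\ge\sum_j\ln(z_j^2/6.91)$. Moreover, $\Psi$ is convex along every direction $\mathbf e_a-\mathbf e_b$.*

### 4.4 Rounding Algorithm and Approximation

**Algorithm 1: Square-Root Probing**

1. Set $S_0=\emptyset$, and give it a score in $[0.99\,W(\mu),\,W(\mu)]$.
2. For $k=1,\dots,\min\{I,A\}$:
   - Solve $(\mathrm P_k)$, form $\Psi$, and set $x=y$.
   - While $x$ has two fractional coordinates $a,b$, take the maximal segment in $[0,1]^A$ through $x$ in direction $\mathbf e_a-\mathbf e_b$. Move $x$ to the endpoint with larger $\Psi$.
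   - Let $S_k$ be the support of $x$, and give it the score $(1-\alpha(k))e^{\Psi(x)}$.
3. Return the set $S^{\mathrm{pr}}$ with the largest score.

**Theorem 1.** *Algorithm 1 is deterministic, runs in polynomial time, and satisfies*
$$\mathcal R(S^{\mathrm{pr}})\ \ge\ \max\big\{7^{-M}\,\mathcal R(S^*),\ 0.99\,\mathcal R(\emptyset)\big\}.$$

In particular, $\mathcal R(S^{\mathrm{pr}})^{1/M}\ge\frac17\mathcal R(S^*)^{1/M}$. On instances satisfying (1), the ratio for the product itself is at least $0.49>\frac{e-1}{2e-1}$.

### 4.5 Reduced Instance Construction

We now turn to the approximation scheme. Let $\varepsilon$ be below a small absolute constant, with $1/\varepsilon$ an integer. Put $q=M/\varepsilon$ and $H=q^{17}$. All constants in $O(\cdot)$ are absolute. We write $\|X_j\|$ for the largest entry of row $j$, and call the nonnegative multiples of $q^{-2}$ the *grid*.

A *guess* gives each agent a scale $m_j\in\{2^i\max_a\mu_{j,a}:0\le i\le\log_2A\}$ and a grid threshold $\tau_j\le3$. Let $\tilde X_{j,o}$ be $X_{j,o}/m_j$ rounded down to the grid, and let $\tilde X^S$ be the matrix with columns $O(S)$. For every guess,
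$$V(S)\ge\Big(\prod_jm_j\Big)\mathbb E\,W(\tilde X^S).\tag{2}$$

Define the weights
$$\lambda_{j,o}=\mathbb E\big[(1+\tilde X_{j,o})\mathbf 1\{\tilde X_{j,o}>\tau_j\}\big],\qquad \lambda_o=\sum_j\lambda_{j,o}.$$
An option is *heavy* if $\lambda_o>q^{-6}$, and *light* otherwise.

The *reduced matrix* $\hat X^S$ keeps the heavy columns of $\tilde X^S$ and replaces the light ones by $M$ private columns. The private column of agent $j$ is zero outside row $j$, where it equals
$$Z_j=\max\big(\{\tau_j\}\cup\{\tilde X_{j,o}:o\in O(S)\text{ light}\}\big).$$
The entries of $\hat X^S$ are independent.

Each heavy option receives a *label*. It lists $\mathbb E\tilde X_{j,o}$ and $\Pr[\tilde X_{j,o}\le t]$, for all $j$ and all grid points $t\le H$, rounded down to multiples of $q^{-11}$.

Every option also receives a vector $u_o$ with the following coordinates:

- $\Pr[\tilde X_{j,o}\ge\tau_j]$, for each $j$;
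- $\lambda_o$;
- $\mathbb E(\tilde X_{j,o}-H)^+$, for each $j$;
- $-\ln\Pr[\tilde X_{j,o}\le t]$, for each $j$ and each grid point $t\in[\tau_j,H]$.

For heavy options, the last three groups are set to zero. For light options they are at most $2\lambda_o$. Labels and vectors thus have $\mathrm{poly}(q)$ coordinates, all in $[0,1]$. Let $u(S)=\sum_{o\in O(S)}u_o$.

### 4.6 Stability Properties

**Lemma 5 (Canonical Guess).** *For every $S$, one can compute in time $\mathrm{poly}(n,q)$ a guess such that:*

- *(a) $\mathbb E\|\hat X^S_j\|\ge1-q^{-2}$ for all $j$;*
- *(b) $\sum_{o\in O(S)}\lambda_o\le q^3$, so at most $q^9$ options in $O(S)$ are heavy;*
- *(c) $\sum_{o\in O(S)}\Pr[\tilde X_{j,o}\ge\tau_j]\ge q^2$ whenever $\tau_j>0$;*
- *(d) the two sides of (2) differ by a factor $1+O(\varepsilon)$.*

**Lemma 6 (Private Columns).** *Fix a guess and a set $S$. Suppose that $\mathbb E\|\hat X^S_j\|\ge1/2$ for all $j$, that the light options in $O(S)$ have total weight at most $2q^3$, and that (c) holds with $q^2/2$ in place of $q^2$. Then*
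$$(1-O(\varepsilon))\,\mathbb E\,W(\hat X^S)\le\mathbb E\,W(\tilde X^S)\le\mathbb E\,W(\hat X^S).$$

For nonnegative random variables, define
$$\operatorname{dist}(Y,Y')=|\mathbb EY-\mathbb EY'|+\sup_t\big|\Pr[Y\le t]-\Pr[Y'\le t]\big|.$$

**Lemma 7 (Multiplicative Stability).** *Let $X$ and $X'$ be matrices of the same shape with $M$ rows, each with independent, nonnegative, finitely supported entries. Suppose that $\mathbb E\|X_j\|\ge1/2$ for all $j$, and that $\Delta=\sum_{j,a}\operatorname{dist}(X_{j,a},X'_{j,a})\le1/(24M)$. Then*
$$|\mathbb E\,W(X')-\mathbb E\,W(X)|\le24M\Delta\,\mathbb E\,W(X),\qquad \mathbb E\|X'_j\|\ge(1-3\Delta)\,\mathbb E\|X_j\|.$$

**Lemma 8 (Representative Sets).** *Fix a guess. In time $2^{\mathrm{poly}(q)}\mathrm{poly}(n)$, one can compute a list of sets with the following property. For every $S$ that activates at most $q^9$ heavy options, some listed $S'$ has the same size, activates the same multiset of labels, and satisfies*
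$$|u_i(S')-u_i(S)|\le q^{-31}(1+u_i(S))\quad\text{for every coordinate }i.$$

### 4.7 Approximation Scheme

**Algorithm 2: Representative-Set Probing**

1. For every guess, compute the list of Lemma 8.
2. For every listed $S$ with $|S|\le I$, estimate $\mathcal R(S)$ from the reduced matrix of the canonical guess of $S$, as in Step 3 of the proof of Theorem 2.
3. Return the set $S^{\mathrm{pr}}$ with the largest estimate.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, Algorithm 2, run with $\varepsilon$ reduced by a constant factor, is deterministic, takes time $2^{\mathrm{poly}(M/\varepsilon)}\mathrm{poly}(n)$, and satisfies*
$$\mathcal R(S^{\mathrm{pr}})\ge(1-\varepsilon)\,\mathcal R(S^*).$$

The degree of the polynomial in $n$ depends on neither $M$ nor $\varepsilon$.

### 4.8 Hardness of Approximation

**Theorem 3.** *There is a constant $c_0<1$ such that no polynomial-time algorithm guarantees $\mathcal R(S^{\mathrm{pr}})\ge c_0^M\mathcal R(S^*)$, unless P = NP. Under the Exponential Time Hypothesis (ETH), no algorithm with running time $2^{o(M)}\mathrm{poly}(n)$ guarantees the ratio $0.999$. Both statements hold when every reward is deterministic or Bernoulli$(1/2)$.*

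Thus, unless P = NP, a polynomial-time guarantee of the form $\frac{e-1}{2e-1}\cdot\frac1\zeta$ on all instances requires $\zeta=2^{\Omega(M)}$ in the worst case. Theorem 1 attains $2^{O(M)}$.

## 5 Conclusion

Fair probing has an approximation scheme for every fixed number of agents. In general, its best polynomial-time ratio is $2^{-\Theta(M)}$ unless P = NP. The optimal base, which lies between $1/7$ and $c_0$, remains open. The exponents in our scheme are far too large for practical use, and we have not tried to reduce them.

## Appendix

### A. The Rounding Algorithm

**Proof of Lemma 1.** Let $P$ be the law of $X=X^S$. Let $\pi^*(X)$ be an optimal assignment, and let $U_j(X)$ be the utilities it gives. With positive probability every row has a positive entry, so $V(S)>0$. Define
$$Q(X)=P(X)\,W(X)/V(S).$$
Let $P_j,Q_j$ be the laws of row $j$ under $P,Q$, and put $\ell_j=Q_j(X_j)/P_j(X_j)$. Both $U_j$ and $\ell_j$ are positive on the support of $Q$.

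The rows are independent under $P$. Hence
$$0\le \mathrm{KL}\Big(Q\,\Big\|\,\prod_jQ_j\Big)=\mathbb E_Q\ln\frac{\prod_jU_j}{V(S)\prod_j\ell_j}.$$
Rearranging and applying Jensen's inequality gives
$$\ln V(S)\le2\sum_j\ln\mathbb E_Q\sqrt{U_j/\ell_j}.\tag{3}$$

Put $b_{j,a}=\pi^*_{j,a}X_{j,a}/U_j$, so that $\sum_ab_{j,a}=1$. Set $y=\mathbf 1_S$, and set the variables of inactive options to zero. For the active option $o$ of arm $a$, set
$$\pi_{j,o}=\mathbb E_Q\,\pi^*_{j,a},\qquad c_{j,o,v}=\mathbb E_Q\big[b_{j,a}\mathbf 1\{X_{j,a}=v\}/\ell_j\big].$$
The constraints on $\pi$ hold by averaging. The constraints on $c$ hold because $\mathbb E_Q[f(X_j)/\ell_j]\le\mathbb E_Pf(X_j)$ for every $f\ge0$.

Finally, $\sqrt{U_j}=\sum_a\sqrt{\pi^*_{j,a}b_{j,a}X_{j,a}}$. By Cauchy–Schwarz,
$$\mathbb E_Q\sqrt{U_j/\ell_j}\le\sum_a\sqrt{\mathbb E_Q[\pi^*_{j,a}]\;\mathbb E_Q[b_{j,a}X_{j,a}/\ell_j]}=z_j .$$
Substituting in (3) proves the lemma. ∎

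**Proof of Lemma 2.** Let the agents run their rules independently, and divide each arm equally among those who pick it. This is a valid assignment. For $\sigma\in[A]^M$, write $N_j(\sigma)=|\{i:\sigma_i=\sigma_j\}|$. Independence of the rows gives
$$V(S)\ge\sum_{\sigma}\prod_j\frac{\rho_{j,\sigma_j}}{N_j(\sigma)}.$$

Let $t_j=\sum_a\sqrt{\hat\pi_{j,a}\rho_{j,a}}$. We may assume that all $t_j>0$. Put $w_{j,a}=\sqrt{\hat\pi_{j,a}\rho_{j,a}}/t_j$ and $L_a=\sum_jw_{j,a}$, so that $\sum_aL_a=M$.

Draw each $\sigma_j$ independently from $w_j$. Then $\mathbb E[N_j\mid\sigma_j=a]\le1+L_a$. With sums restricted to $w_{j,a}>0$, two applications of Jensen's inequality give
$$
\begin{aligned}
\ln V(S)&\ge\sum_j\mathbb E\ln\frac{\rho_{j,\sigma_j}}{w_{j,\sigma_j}N_j(\sigma)}
\ \ge\ \sum_{j,a}w_{j,a}\ln\frac{\rho_{j,a}}{w_{j,a}(1+L_a)}\\
&=2\sum_j\ln t_j-\sum_{j,a}w_{j,a}\ln\frac{\hat\pi_{j,a}(1+L_a)}{w_{j,a}}.
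\end{aligned}
$$
The weights $w_{j,a}/M$ sum to one. By Jensen's inequality again, the last sum is at most
$$M\ln\Big(\frac1M\sum_{j,a}\hat\pi_{j,a}(1+L_a)\Big)\le M\ln(\beta+\gamma).\qquad∎$$

**Proof of Lemma 3.** Evaluate $Y_j,C_j,B_j$ at $\mathbf 1_S$, and let $\bar B$ be the average of the $B_j$. For an arm $a$, let $o$ denote its active option. Admissibility gives $y_o>0$. Put $\eta(C)=\int_0^1e^{-Ct}\,dt$, which is at most one for $C\ge0$.

*Step 1: Two selection rules.* The first rule is the scheme of Lee and Singla (2018). On seeing value $v$ at arm $a$, agent $j$ marks the arm with probability $c_{j,o,v}/(y_op_{j,o,v})$. The overall marking probability is $\kappa_a=\sum_vc_{j,o,v}/y_o$, and $\sum_a\kappa_a=C_j$. Each marked arm draws a uniform time $t\in[0,1]$ and survives with probability $e^{-\kappa_at}$. The agent picks the earliest survivor.

Arm $b$ is a survivor with time below $t$ with probability $1-e^{-\kappa_bt}$. A marked arm is therefore picked with probability $\int_0^1\prod_be^{-\kappa_bt}\,dt=\eta(C_j)$, whatever its value. The yield on arm $a$ is $\eta(C_j)r_{j,o}/y_o$.

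The second rule is used only if $s_j>0$. It ignores the row and picks $a$ with probability $\pi'_{j,a}\mu_{j,a}/s_j$. Its yield is $\pi'_{j,a}\mu_{j,a}^2/s_j$.

*Step 2: Combining the rules.* Set $\hat\pi_{j,a}=\pi_{j,o}/y_o+\frac23\pi'_{j,a}$. The row sums of $\pi'$ are at most $1$, and its column sums are at most $2y_a(1-y_a)\le\frac12$. Lemma 2 thus applies with $\gamma=\frac43$ and $\beta=\bar B+\frac23$.

Let agent $j$ use the second rule with probability $\theta_j$, and the first otherwise. Since $\sqrt{(f+f')(g+g')}\ge\sqrt{fg}+\sqrt{f'g'}$ for nonnegative numbers,
$$\sum_a\sqrt{\hat\pi_{j,a}\rho_{j,a}}\ge\sqrt{(1-\theta_j)\eta(C_j)}\;Y_j+\sqrt{2\theta_js_j/3}.$$
For the best $\theta_j\in[0,1]$, the square of the right side equals $\eta(C_j)Y_j^2+2s_j/3$. Using $\eta\le1$, we obtain
$$V(S)\ge(\bar B+2)^{-M}\prod_j\eta(C_j)\big(Y_j^2+2s_j/3\big).\tag{4}$$

*Step 3: Bounding the logarithms.* The functions $-\ln(B+2)$ and $\ln\eta(C)$ are convex, the latter by Hölder's inequality. Their tangents at $1$ give
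$$-\ln(\bar B+2)\ge-\ln3-\frac{\bar B-1}3,\qquad \ln\eta(C_j)\ge\ln\Big(1-\frac1e\Big)-\frac{e-2}{e-1}(C_j-1).$$

For $w>0$, the second derivative of $\ln(Y^2+w)$ is $2(w-Y^2)/(Y^2+w)^2$. This is at least $-1/(4w)$, because $(Y^2-3w)^2\ge0$. If $s_j>0$, Taylor's theorem with $w=2s_j/3$ gives
$$\ln(Y_j^2+2s_j/3)\ge\ln z_j^2+\frac{2z_j(Y_j-z_j)}{z_j^2+2s_j/3}-\frac{3(Y_j-z_j)^2}{16s_j}.$$
If $s_j=0$, then $\pi_{j,o}r_{j,o}=0$ for both options of every arm with fractional $y_a$, so $Y_j=z_j$.

Insert these bounds in (4), and note that $G_j(\mathbf 1_S)=(Y_j-z_j)^2$. ∎

**Proof of Lemma 4.** At $x=y$ we have $Y_j=z_j$, $C_j\le1$, and $B_j\le1$. Let $y_a$ be fractional. Then $d_{j,a}$ is the difference of the two nonnegative numbers $\sqrt{\pi_{j,o}r_{j,o}}/y_o$, for $o\in\{a^+,a^-\}$. Since $r_{j,o}\le y_o\mu_{j,a}$,
$$y_a(1-y_a)d_{j,a}^2\le\sum_{o\in\{a^+,a^-\}}y_o(1-y_o)\frac{\pi_{j,o}r_{j,o}}{y_o^2}\le\pi'_{j,a}\mu_{j,a}.$$
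Thus $G_j(y)\le2s_j$. The first claim follows from $3e^{3/8}/(1-1/e)<6.91$.

For $a\ne b$, the coefficient of $t^2$ in $G_j(x+t(\mathbf e_a-\mathbf e_b))$ is
$$(d_{j,a}-d_{j,b})^2-2d_{j,a}^2-2d_{j,b}^2=-(d_{j,a}+d_{j,b})^2\le0.$$
Each $G_j$ enters $\Psi$ with a nonpositive coefficient, and all other terms are affine. ∎

**Proof of Theorem 1.** Each rounding move preserves admissibility and $\sum_ax_a=k$, and it makes another coordinate integral. As $k$ is an integer, the loop ends at an indicator vector within $A$ moves. By Lemma 4, no move decreases $\Psi$. Lemmas 1, 3 and 4 now give
$$V(S_k)\ge e^{\Psi(\mathbf 1_{S_k})}\ge6.91^{-M}\max_{|S|=k}V(S).$$
Every score is therefore a lower bound on the reward of its set. The score of $S_{|S^*|}$ is at least $6.91^{-M}\mathcal R(S^*)$, and the score of $S_0$ is at least $0.99\,\mathcal R(\emptyset)$.

It remains to account for precision. Solving $(\mathrm P_k)$ amounts to maximizing the bounded concave function $(\prod_jz_j)^{1/M}$ over a rational polytope. By Lemma 1, its optimum is at least $2^{-\mathrm{poly}(n)}$. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) thus finds a rational feasible point within a factor $0.999$ of the optimum in polynomial time. Lemmas 3 and 4 apply to this point.

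The coefficients of $\Psi$ have magnitude at most $2^{\mathrm{poly}(n)}$, so we can evaluate $\Psi$ to additive error $10^{-4}/A$. We round scores down. The gap between $6.91$ and $7$ absorbs these errors. ∎

### B. The Approximation Scheme

Let $W_{-j}(X)$ be the welfare of $X$ with row $j$ deleted, where an empty product equals one. We use two facts throughout.

First, as a function of row $j$, $W$ is a maximum of linear forms whose coefficients are nonnegative and sum to at most $W_{-j}$. Second,
$$\frac{\|X_j\|\,W_{-j}(X)}{eM}\le W(X)\le\|X_j\|\,W_{-j}(X).\tag{5}$$
The upper bound follows from the first fact. For the lower bound, scale an optimal assignment of the other agents by $1-1/M$, and give agent $j$ a $1/M$ share of its best arm. Then use $(1-1/M)^{M-1}\ge1/e$.

**Proof of Lemma 5.** We have $\max_a\mu_{j,a}\le\mathbb E\|X_j^S\|\le A\max_a\mu_{j,a}$. We can thus choose $m_j$ with $1\le\mathbb E\|X^S_j\|/m_j\le2$. This gives (a), since $\|\hat X_j^S\|\ge\|\tilde X_j^S\|$.

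Round the scaled rows one at a time. Rounding row $j$ lowers $\mathbb EW$ by at most $q^{-2}\,\mathbb EW_{-j}$. By (5) and independence, this is at most $eMq^{-2}\,\mathbb EW$. The total relative loss is at most $eM^2/q^2=e\varepsilon^2$, which gives (d).

Let $\tau_j$ be the smallest grid point with $\sum_{o\in O(S)}\Pr[\tilde X_{j,o}>\tau_j]\le q^2$. Minimality gives (c). If $\tau_j>0$, then $\|\tilde X^S_j\|\ge\tau_j$ with probability at least $1-e^{-q^2}$. Hence $\tau_j\le3$, as a guess requires.

For (b), note that $\|\tilde X_j^S\|$ is at least the average of the entries of row $j$ that exceed $\tau_j$. Let $N_{-o}$ count those entries outside column $o$. Independence and Jensen's inequality give
$$2\ge\sum_{o\in O(S)}\mathbb E\big[\tilde X_{j,o}\mathbf 1\{\tilde X_{j,o}>\tau_j\}\big]\;\mathbb E\frac1{1+N_{-o}}\ge\frac{1}{1+q^2}\sum_{o\in O(S)}\mathbb E\big[\tilde X_{j,o}\mathbf 1\{\tilde X_{j,o}>\tau_j\}\big].$$
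So $\sum_{o\in O(S)}\lambda_{j,o}\le3q^2+2\le4q^2$. The total weight is at most $4Mq^2\le q^3$. ∎

**Proof of Lemma 6.** We omit the superscript $S$. Moving each agent's share of the light columns to its private column shows that $W(\tilde X)\le W(\hat X)$.

*Step 1: Bad events.* A *collision* occurs if a light column has entries above the thresholds in two different rows. A *shortage* occurs if an agent with $\tau_j>0$ has fewer than $M$ entries of value at least $\tau_j$ in $\tilde X$.

Suppose that neither occurs. Take an optimal assignment for $\hat X$ in which no agent uses another agent's private column. Keep its shares of the heavy columns, and move the private shares as follows.

- If $Z_j>\tau_j$, move the share to a light column attaining $Z_j$. Different agents get different columns, since there is no collision.
- If $Z_j=\tau_j=0$, discard the share.
- For each remaining agent in turn, spread the share over $M$ columns of value at least $\tau_j$. There is room, because these columns have total capacity $M$ and all shares together sum to at most $M$.

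No utility decreases. Hence $W(\tilde X)\ge W(\hat X)$ outside the bad events.

*Step 2: Their contribution.* Let $J$ be a set of agents, and for $j\in J$ let $\mathcal E_j$ be an event determined by row $j$ of $\tilde X$. Repeated use of (5), with independence of the rows, gives
$$\mathbb E\Big[W(\hat X)\prod_{j\in J}\mathbf 1_{\mathcal E_j}\Big]\le(eM)^{|J|}\;\mathbb EW(\hat X)\prod_{j\in J}\frac{\mathbb E[\|\hat X_j\|\mathbf 1_{\mathcal E_j}]}{\mathbb E\|\hat X_j\|}.\tag{6}$$

For $\mathcal E_j=\{\tilde X_{j,o}>\tau_j\}$, the numerator is at most
$$\mathbb E[\tilde X_{j,o}\mathbf 1_{\mathcal E_j}]+\Pr[\mathcal E_j]\,\mathbb E\|\hat X_j\|,$$
so the fraction is at most $2\lambda_{j,o}$. Summing (6) over pairs of agents and light columns, collisions account for a fraction of $\mathbb EW(\hat X)$ that is at most
$$2e^2M^2\sum_{o\in O(S)\text{ light}}\lambda_o^2\le4e^2M^2q^{-3}=O(\varepsilon).$$

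If $\tau_j>0$, the number of entries of row $j$ that reach $\tau_j$ has mean at least $q^2/2\ge2M$, and its variance is at most its mean. By Chebyshev's inequality, a shortage for $j$ has probability at most $8/q^2$.

This event is decreasing in the entries, while $\|\hat X_j\|$ is increasing. An increasing and a decreasing function of independent variables have nonpositive covariance (Harris 1960). The fraction in (6) is therefore at most $8/q^2$. Shortages account for a fraction at most $8eM^2/q^2=O(\varepsilon)$ of $\mathbb EW(\hat X)$. ∎

**Proof of Lemma 7.** Replace the entries one at a time. Fix all entries except one in row $j$, and let $\varphi(t)$ be the welfare when that entry equals $t$. Then $\varphi$ is the maximum of a compact family of affine functions with nonnegative intercepts and slopes in $[0,W_{-j}]$.

Let $b$ be the largest slope. The function $\varphi(t)-bt$ is nonincreasing and takes values in $[0,\varphi(0)]$. Consequently,
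$$|\mathbb E\varphi(Y)-\mathbb E\varphi(Y')|\le(W_{-j}+\varphi(0))\operatorname{dist}(Y,Y').$$
Average over the other entries, and use $\varphi(0)\le W$. A replacement at distance $\delta$ then changes $\mathbb EW$ by at most
$$\delta\,(\mathbb EW_{-j}+\mathbb EW).\tag{7}$$

Apply this first to the one-row matrix $X_j$, whose welfare is $\|X_j\|$. Each replacement multiplies $1+\mathbb E\|X_j\|$ by at least $1-\delta$. Throughout the process, $\mathbb E\|X_j\|$ thus stays at least $1-3\Delta$ times its initial value, and in particular at least $1/4$.

By (5) and (7), each replacement now multiplies $\mathbb EW$ by a factor within $(1+4eM)\delta\le12M\delta$ of one. The product of these factors lies in $[1-12M\Delta,\,e^{12M\Delta}]$, and $12M\Delta\le1/2$. ∎

**Proof of Lemma 8.** Put $\xi=q^{-31}$. Replace each coordinate of each $u_o$ by a nonnegative multiple of $\xi/(4A)$ within $\xi/(4A)$ of it. This changes every coordinate of $u(S)$ by at most $\xi/4$.

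Place the arms at the leaves of a binary tree of depth at most $h=1+\lceil\log_2A\rceil$, and put $\kappa=\xi/(4h)$. Each node stores subsets of the arms below it. At that node, sizes, labels and vectors are computed over those arms only. The *box* of a vector records, for each coordinate, either that it is zero or the interval $[(1+\kappa)^i,(1+\kappa)^{i+1})$ containing it.

A leaf stores both of its subsets. An internal node forms all unions of one stored set from each child, and discards those that activate more than $q^9$ heavy options. It keeps one set for each combination of size, label multiset and box.

All coordinates are nonnegative, so addition preserves multiplicative error bounds. By induction, every $S$ in the statement has a representative at the root with the same size and labels, whose rounded coordinates are within a factor $(1+\kappa)^h\le1+\xi/2$ of its own. Undoing the initial rounding gives error at most $\xi(1+u_i(S))$.

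There are $2^{\mathrm{poly}(q)}$ label multisets. With $D=\mathrm{poly}(q)$ coordinates, there are at most $(\mathrm{poly}(q)\,h^2)^D$ boxes. Since $h^{2D}\le(2D)!\,e^h$, this is $2^{\mathrm{poly}(q)}\mathrm{poly}(A)$. The time bound follows. ∎

**Proof of Theorem 2.** Take the canonical guess of $S^*$, and let $S'$ be the representative of $S^*$ from Lemma 8. By Lemma 5(b, c) and the first two groups of coordinates, both sets satisfy the last two hypotheses of Lemma 6. In the last three groups, the coordinates of $u(S^*)$ are at most $2q^3$, so those of $u(S')$ differ from them by at most $3q^{-28}$.

*Step 1: The reduced matrices are close.* Match heavy columns with equal labels. Their entries have mean at most one, so they exceed $H$ with probability at most $1/H$. Corresponding entries are therefore at distance $O(q^{-11})$.

Now compare the private entries $Z_j$ and $Z'_j$. Both distribution functions vanish below $\tau_j$. At a grid point $t\in[\tau_j,H]$, they equal $e^{-u_i(S^*)}$ and $e^{-u_i(S')}$ for the corresponding coordinate $i$. So they differ by at most $3q^{-28}$ on $[0,H]$. The bound on the light weight shows that each variable exceeds $H$ with probability at most $2q^3/H=2q^{-14}$.

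For the means, write
$$\mathbb EZ_j=\int_0^H\Pr[Z_j>t]\,dt+\mathbb E(Z_j-H)^+.$$
The integrals for $Z_j$ and $Z_j'$ differ by at most $3q^{-11}$. Let $T_j\le2q^3$ be the sum of $\mathbb E(\tilde X_{j,o}-H)^+$ over the active light options. Then
$$(1-2q^{-14})\,T_j\le\mathbb E(Z_j-H)^+\le T_j,$$
where the lower bound counts the outcomes in which exactly one light entry exceeds $H$. The same holds for $S'$, and $T_j$ is a coordinate of $u$. Hence $\operatorname{dist}(Z_j,Z'_j)=O(q^{-11})$.

*Step 2: The representative is nearly optimal.* At most $M(q^9+1)\le q^{10}$ entries differ, so Lemma 7 applies with $\Delta=O(1/q)=O(\varepsilon/M)$. Together with Lemma 5(a), it gives $\mathbb E\|\hat X_j^{S'}\|\ge1/2$, which is the remaining hypothesis of Lemma 6. Use (2), Lemma 6, Lemma 7, and finally Lemmas 6 and 5(d):
$$\frac{V(S')}{\prod_jm_j}\ge\mathbb EW(\tilde X^{S'})\ge(1-O(\varepsilon))\,\mathbb EW(\hat X^{S'})\ge(1-O(\varepsilon))\,\mathbb EW(\hat X^{S^*})\ge(1-O(\varepsilon))\frac{V(S^*)}{\prod_jm_j}.$$
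As $|S'|=|S^*|$, we get $\mathcal R(S')\ge(1-O(\varepsilon))\mathcal R(S^*)$.

*Step 3: Evaluating a candidate.* For a listed set $S$, compute its own canonical guess. Lemmas 5 and 6 give
$$V(S)=(1\pm O(\varepsilon))\Big(\prod_jm_j\Big)\mathbb EW(\hat X^S).$$
In each entry of $\hat X^S$, merge the values above $H$ into one atom at their conditional mean. This moves the entry by distance at most $2q^{-14}$. By Lemma 7, the expected welfare changes by a factor $1\pm O(\varepsilon)$.

There are now at most $q^{10}$ random entries, each with at most $q^{19}+2$ values. Enumerate the $2^{\mathrm{poly}(q)}$ outcomes, and compute $W$ for each to relative error $\varepsilon$. This estimates $\mathcal R(S)$ within a factor $1\pm O(\varepsilon)$. The returned set thus has reward at least $(1-O(\varepsilon))\mathcal R(S^*)$.

*Step 4: Running time.* With $h$ as in the proof of Lemma 8, there are at most $h^M(3q^2+1)^M$ guesses, and $h^M\le M!\,e^h$. The total time is $2^{\mathrm{poly}(q)}\mathrm{poly}(n)$. Rescaling $\varepsilon$ finishes the proof. ∎

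### C. Hardness

**Proof of Theorem 3.** We use two known facts about maximum independent set in $N$-vertex graphs of maximum degree three.

- For some $\varepsilon_0>0$, it has no polynomial-time $(1-\varepsilon_0)$-approximation unless P = NP (Berman and Fujito 1999; Arora et al. 1998).
- Under ETH, it cannot be solved in time $2^{o(N)}$ (Johnson and Szegedy 1999; Impagliazzo, Paturi, and Zane 2001).

*Step 1: The instance.* Given such a graph, create one agent for each edge, attached to both endpoints. Add agents attached to a single vertex until every vertex has exactly three agents. Then $M\le3N$.

Each vertex is an arm, with independent Bernoulli$(1/2)$ rewards for its three agents. Each agent also has a private arm with deterministic reward $1/2$. All other rewards are zero. For a parameter $k$, set $I=k+1$ and $\alpha(i)=0$ for $i\le k$.

Let $U$ be the set of vertex arms in $S$. Each agent can place any unused share on its private arm, and only a probed reward of $1$ is better than that. Hence $2^MW(X^S)=F(U)$, where
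$$F(U)=\max_\pi\prod_j\Big(1+\sum_{a\in U}\pi_{j,a}R_{j,a}\Big).$$

*Step 2: Adjacent probes lose a constant factor.* For disjoint $U$ and $U'$, the variables $F(U)$ and $F(U')$ are independent. Since $1+x+x'\le(1+x)(1+x')$ for $x,x'\ge0$, we have
$$F(U\cup U')\le F(U)F(U').$$
Equality holds if no edge joins $U$ to $U'$.

A single vertex is optimally shared equally among its agents with reward $1$. So
$$\omega:=\mathbb EF(\{a\})=\tfrac18\big(1+3\cdot2+3\cdot\tfrac94+\tfrac{64}{27}\big)\in[2,\,2.1].$$
In particular, an independent set of size $k$ has $\mathbb EF=\omega^k$.

Let $a$ and $b$ be adjacent. With probability $2^{-6}$, their common agent has reward $1$ on both, and the other four rewards are zero. In that case $F(\{a,b\})=2$, while $F(\{a\})F(\{b\})=4$. With $\theta=e^{-1/300}$, it follows that
$$\mathbb EF(\{a,b\})\le\omega^2-\tfrac1{32}\le\big(1-\tfrac1{150}\big)\omega^2\le\theta^2\omega^2 .$$

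*Step 3: Recovering an independent set.* Let $|S|\le k$. Find a maximal matching inside $U$, say with $\nu$ edges. The unmatched vertices of $U$ form an independent set of size $i=|U|-2\nu$. By Step 2 and $1/\omega\le\theta$,
$$2^MV(S)\le\omega^{|U|}\theta^{2\nu}\le\omega^k\theta^{k-i}.$$

Run the assumed algorithm for every $k\le N$, and keep the largest independent set obtained. Consider the run in which $k$ is the independence number. There $k\ge N/4\ge M/12$ and $2^M\mathcal R(S^*)\ge\omega^k$. The output has positive reward, so it has at most $k$ arms, and its ratio is at most $\theta^{k-i}$.

Set $c_0=e^{-\varepsilon_0/3600}$. The ratio $c_0^M$ forces $k-i\le\varepsilon_0M/12\le\varepsilon_0k$. By the first fact, this is impossible in polynomial time unless P = NP.

The ratio $0.999>\theta$ forces $i=k$. Since $M\le3N$, the second fact rules this out in time $2^{o(M)}\mathrm{poly}(n)$ under ETH. ∎
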